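# Gindikin's theorem for the sum of two Wishart matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ Wishart matrix exists only when its number of degrees of freedom lies in the Gindikin set $G_n=\{0,1,\dots,n-1\}\cup(n-1,\infty)$. The Laplace transform of the sum of two independent Wishart matrices, with positive definite covariance matrices $\Sigma_A$ and $\Sigma_B$, makes sense for all real degrees of freedom $n_A,n_B$. We determine exactly when it belongs to a random matrix, in both the real and the complex case. The sum can exist when neither summand does, and the covariance matrices enter only through the numbers $p$ and $q$ of positive and negative eigenvalues of $\Sigma_A-\Sigma_B$. For $n_A+n_B\ge n-1$ the condition is $n_A\in G_p$ and $n_B\in G_q$, where $G_0=\mathbb R$. The classification gives all convolution roots of the sum and decides when one Wishart law is a convolution factor of another. For $n_A,n_B>-1$ and $n_A+n_B>n-1$, we show that the same condition is necessary and sufficient for the joint eigenvalue density to be nonnegative, for almost every pair of covariance matrices and for every commuting pair without a common eigenvalue.

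## I. Introduction

The Wishart distribution arose as the law of a sample covariance matrix [1], so its number of degrees of freedom $\nu$ was originally a count of observations. Its Laplace transform makes sense for every real $\nu$, and fractional values are in common use, for example in the multivariate Behrens–Fisher problem [2]. For scalars every $\nu\ge0$ gives a probability law. Lévy found that this fails for matrices [3], and Gindikin [4,5] proved that an $n\times n$ Wishart matrix exists precisely when $\nu$ belongs to
$$G_n=\{0,1,\dots,n-1\}\cup(n-1,\infty).$$
Short proofs of necessity, based on moments, are due to Shanbhag [6] and to Peddada and Richards [7].

The question has since been studied for related ensembles. For the noncentral Wishart law it was settled by Graczyk, Małecki and Mayerhofer [8] and by Letac and Massam [9], and on symmetric cones by Mayerhofer [10]. For the Jacobi ensemble, Rösler and Voit [11] showed that when one parameter is sufficiently large, the other must again lie in Gindikin's set.

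Another relative is the sum of two independent Wishart matrices with unequal covariance matrices. For complex matrices and integers $n_A,n_B\ge n$, Kumar [12] expressed its density through a confluent hypergeometric function of matrix argument. He also found the joint eigenvalue density when one covariance matrix is a multiple of the identity. The correlation functions were then computed in [13,14].

These densities are analytic in $n_A$ and $n_B$, so one may ask for which real values they still describe a random matrix. To our knowledge this has not been considered. The condition $n_A,n_B\in G_n$ is clearly sufficient, while for $\Sigma_A=\Sigma_B$ only $n_A+n_B$ matters. The derivation in [12] says nothing about the cases in between, since it passes through a Jacobi ensemble, which has existence restrictions of its own.

Here we solve the problem for all real $n_A,n_B$ and all positive definite $\Sigma_A,\Sigma_B$, real or complex (Theorem 1). Each summand must satisfy Gindikin's condition only in the number of dimensions in which its covariance is the larger one. There is also a condition on the total $n_A+n_B$. We then ask whether integrating out the eigenvectors can turn a signed matrix density into a true eigenvalue density. For $n_A,n_B>-1$ and $n_A+n_B>n-1$ it cannot, for almost every pair of covariance matrices and for every commuting pair without a common eigenvalue (Theorem 2).

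Three devices in the proof of Theorem 1 have precedents. Changing parameters by congruence and exponential tilting is standard [8–10]. Testing existence on expected minors goes back to [6], and the use of two consecutive orders to [8]. Wishart mixtures of noncentral Wishart laws with equal degrees of freedom are studied in [15].

## II. Existence of the sum for real degrees of freedom

Put $\theta=1$ for complex matrices and $\theta=1/2$ for real ones. In the real case "Hermitian" means symmetric, and the unitary group $\mathbb U_n$ is replaced by the orthogonal group. Let $\Sigma_A,\Sigma_B$ be positive definite $n\times n$ matrices, which need not commute. Let $\Sigma_A-\Sigma_B$ have $p$ positive and $q$ negative eigenvalues. We set $G_0=\mathbb R$ and
$$N=n_A+n_B,\qquad a=\theta n_A,\qquad b=\theta n_B,\qquad c=a+b,$$
$$R_A=\Sigma_A^{-1},\qquad R_B=\Sigma_B^{-1},\qquad D=R_B-R_A .$$

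For nonnegative integers $n_A,n_B$, take independent matrices $A$ and $B$ of sizes $n\times n_A$ and $n\times n_B$, with densities proportional to $e^{-\operatorname{tr}A^\dagger R_AA}$ and $e^{-\operatorname{tr}B^\dagger R_BB}$. Then $H=AA^\dagger+BB^\dagger$ satisfies
$$\mathbb E\,e^{-\operatorname{tr}KH}=L(K):=\det(1+\Sigma_AK)^{-a}\det(1+\Sigma_BK)^{-b},\qquad K\ge0. \tag{1}$$
We call a real pair $(n_A,n_B)$ *admissible* if some random positive semidefinite matrix $H$ satisfies Eq. (1).

We use three known facts. In them, "transform" means the Laplace transform of a probability law on positive semidefinite matrices.

**(a)** For $\Sigma>0$ of size $r$, the function $\det(1+\Sigma K)^{-\theta\nu}$ is a transform if and only if $\nu\in G_r$ [4,5]. We denote the law by $\mathcal W(\nu,\Sigma)$.

**(b)** For $\Omega\ge0$ of size $n$, the function
$$\det(1+K)^{-\theta N}\exp\big(-\operatorname{tr}\Omega K(1+K)^{-1}\big) \tag{2}$$
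is a transform if $N\ge n-1$, or if $N$ is an integer with $N\ge\operatorname{rank}\Omega$. This is the noncentral Wishart law [8–10].

**(c)** A pointwise limit of transforms is a transform, provided it is continuous at $K=0$.

*Construction.* Replacing $H$ by $SHS^\dagger$, with $S$ invertible, applies the same congruence to $\Sigma_A$ and $\Sigma_B$. Choose $S$ so that both become diagonal and their entrywise minimum is the identity matrix. Then
$$\Sigma_A=1+T_A,\qquad \Sigma_B=1+T_B,$$
where $T_A,T_B\ge0$ are diagonal, have disjoint supports, and have ranks $p$ and $q$. This also shows that $D$ has $p$ positive and $q$ negative eigenvalues. With $Y=K(1+K)^{-1}\ge0$ we obtain
$$L(K)=\det(1+K)^{-c}\,\det(1+T_AY)^{-a}\det(1+T_BY)^{-b}. \tag{3}$$

Suppose that $n_A\in G_p$ and $n_B\in G_q$. By (a), the product of the last two factors is $\mathbb E\,e^{-\operatorname{tr}\Omega Y}$, where $\Omega$ is the direct sum of independent Wishart matrices of sizes $p$ and $q$ and a zero block. Suppose also that $N\ge n-1$, or that $N$ is an integer with $N\ge p+q$. By (b), we may draw $H$ from the law (2) conditionally on $\Omega$. Equation (3) shows that this $H$ satisfies Eq. (1).

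*Reduction to $p$ and $q$.* Now let $H$ be any solution of Eq. (1). Note that
$$L(K)\propto\det(R_A+K)^{-a}\det(R_B+K)^{-b}.$$
Take a Hermitian $K$ with $R_A+K>0$ and $R_B+K>0$. The function $t\mapsto\mathbb E\,e^{-\operatorname{tr}(K+t)H}$ is the Laplace transform of a positive measure on $[0,\infty)$. For large $t$ it equals $L(K+t)$, which is holomorphic in a half-plane $\operatorname{Re}t>-\varepsilon$. By Landau's theorem [16], a finite abscissa of convergence of such an integral is a singular point. The integral therefore converges at $t=0$, and Eq. (1) holds for this $K$.

It follows that all moments of $H$ are finite and are obtained by differentiating $L$ at $0$. It also follows that we may reweight the law of $H$ by $e^{-\operatorname{tr}KH}/L(K)$. This solves Eq. (1) for the inverse covariance matrices $R_A+K$ and $R_B+K$, that is, for any positive definite pair with the same difference $D$. A congruence turns $D$ into any other Hermitian matrix with the same $p$ and $q$. Hence admissibility depends on the covariance matrices only through $n$, $p$ and $q$.

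*Obstructions.* Let $(n_A,n_B)$ be admissible. We may now take
$$\Sigma_B=\operatorname{diag}(\sigma_j),\qquad \Sigma_A=\operatorname{diag}(\sigma_j+\delta_j),$$
subject only to positive definiteness and to $p$ of the $\delta_j$ being positive and $q$ negative. For an index set $J$, the principal submatrix $H_J$ satisfies Eq. (1) with the diagonals restricted to $J$.

Letting all $\delta_j\to0$ and using (c) and (a) gives $N\in G_n$. Restricting to the indices with $\delta_j>0$ and letting their $\sigma_j\to0$ gives $n_A\in G_p$. By symmetry $n_B\in G_q$.

Comparing with the construction, we are left with the case in which $N$ is an integer and
$$0\le N\le n-2,\qquad N<p+q. \tag{4}$$
Take all $\sigma_j=1$. Write $\delta_I=\prod_{j\in I}\delta_j$ and $[x]_k=x(x-1)\cdots(x-k+1)$. Then
$$M_J:=\theta^{-|J|}\,\mathbb E\det H_J=\sum_{I\subseteq J}[n_A]_{|I|}\,\big[N-|I|\big]_{|J|-|I|}\;\delta_I . \tag{5}$$
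Indeed, for positive integers $n_A,n_B$ the entries of $(A,B)$ are independent and centred. The Cauchy–Binet formula then gives $M_J$ as the sum of $\prod_{j\in J}(1+\delta_j\mathbf 1_{f(j)\le n_A})$ over injections $f:J\to\{1,\dots,N\}$. Expanding the product gives Eq. (5). The derivatives of $L$ at $0$ are polynomials in $(n_A,n_B)$, so the identity extends to every admissible pair.

Under (4), the second bracket in Eq. (5) vanishes whenever $|I|\le N<|J|$. Therefore
$$M_I=[n_A]_{N+1}\,\delta_I\quad(|I|=N+1),\qquad M_J=[n_A]_{N+2}\,\delta_J-\sum_{j\in J}M_{J\setminus j}\quad(|J|=N+2).$$
By (4) we can choose $I$ with $|I|=N+1$ and $\delta_I\ne0$, and an index $l\notin I$. All expected principal minors are nonnegative, so
$$0\le M_{I\cup\{l\}}\le\big((n_A-N-1)\delta_l-1\big)M_I .$$
We are free to take $|\delta_l|$ so small that the factor in front of $M_I$ is negative. Then $M_I=0$, so $n_A\in\{0,\dots,N\}$, and $n_B$ is a nonnegative integer as well. We have proved our main result.

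**Theorem 1.** *Let $\Sigma_A,\Sigma_B$ be positive definite real or complex $n\times n$ matrices whose difference $\Sigma_A-\Sigma_B$ has $p$ positive and $q$ negative eigenvalues. A real pair $(n_A,n_B)$ is admissible if and only if at least one of the following holds:*

1. *$n_A$ and $n_B$ are nonnegative integers.*
2. *$n_A\in G_p$ and $n_B\in G_q$, and $N=n_A+n_B$ either satisfies $N\ge n-1$ or is an integer with $N\ge p+q$.*

The case $p=q=0$ is Gindikin's theorem. For $n=2$ and $p=q=1$, the pair $(\frac12,\frac12)$ is admissible, although there is no $2\times2$ Wishart matrix with half a degree of freedom.

Theorem 1 has two consequences for ordinary Wishart matrices. First, for positive integers $n_A,n_B$, the matrix $AA^\dagger+BB^\dagger$ is distributed as a sum of $k$ independent identically distributed Hermitian matrices if and only if $(n_A/k,n_B/k)$ is admissible. Such summands are automatically positive semidefinite, because $k$ times any point of their support lies in the support of the sum.

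As an example, Fig. 2 of [12] has $n=9$, $(n_A,n_B)=(10,13)$ and $(p,q)=(8,1)$. That matrix splits into two identically distributed halves, although $BB^\dagger$ does not. For $n=4$, $p=q=2$ and $n_A=n_B=5$, the sum splits in this way although neither summand does.

Second, let $\nu,\nu'\in G_n$ be positive and let $\Sigma,\Sigma'>0$. Take $(n_A,n_B)=(\nu,-\nu')$ in Theorem 1. It shows that $\mathcal W(\nu,\Sigma)$ is the convolution of $\mathcal W(\nu',\Sigma')$ with a law on positive semidefinite matrices if and only if $\Sigma\ge\Sigma'$ and
$$\nu-\nu'\ge n-1\quad\text{or}\quad \nu-\nu'\ \text{is an integer}\ \ge\operatorname{rank}(\Sigma-\Sigma').$$

*The density.* For the rest of this section let $N>n-1$. Recall [5,17] that
$${}_1F_1(a;c;X)=\sum_\kappa\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{|\kappa|!},\qquad (a)_\kappa=\prod_i\big(a-\theta(i-1)\big)_{\kappa_i},$$
where $\kappa$ runs over partitions with at most $n$ parts. The zonal polynomials $C_\kappa$ are symmetric polynomials in the eigenvalues, with nonnegative coefficients and $\sum_{|\kappa|=k}C_\kappa(X)=(\operatorname{tr}X)^k$. The ratio $(a)_\kappa/(c)_\kappa$ grows at most polynomially in $|\kappa|$. For Hermitian $X$ with trace norm $\|X\|_1$, the series therefore converges absolutely and
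$$|{}_1F_1(a;c;X)|\le C(1+\|X\|_1)^Ce^{\|X\|_1}, \tag{6}$$
with $C$ independent of $X$.

Define
$$g_{a,b}(H)=e^{-\operatorname{tr}R_BH}\,{}_1F_1(a;c;DH)=e^{-\operatorname{tr}R_AH}\,{}_1F_1(b;c;-DH), \tag{7}$$
where the two forms agree by Kummer's transformation. With $\Gamma_n$ the multivariate gamma function, the density of [12] continued to real parameters is
$$\mathcal P(H)=\frac{(\det R_A)^a(\det R_B)^b}{\Gamma_n(c)}\,(\det H)^{c-\theta(n-1)-1}\,g_{a,b}(H),\qquad H>0. \tag{8}$$

For large $K$ we may compute its Laplace transform term by term. We use the standard formulas [5,17]
$$\int_{H>0}e^{-\operatorname{tr}ZH}(\det H)^{c-\theta(n-1)-1}C_\kappa(DH)\,dH=\Gamma_n(c)(c)_\kappa\frac{C_\kappa(DZ^{-1})}{(\det Z)^{c}}$$
and $\sum_\kappa(a)_\kappa C_\kappa(X)/|\kappa|!=\det(1-X)^{-a}$, with $Z=R_B+K$. The result is $L(K)$. By uniqueness and analyticity of Laplace transforms, Theorem 1 shows that $\mathcal P$ is a probability density if and only if $n_A\in G_p$ and $n_B\in G_q$.

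When $D$ is indefinite, neither series in Eq. (7) displays this positivity. It becomes visible if Kummer's transformation is applied to only some of the eigenvalues. Let $x\in\mathbb R^r$, $y\in\mathbb R^s$ and $c=a+b>\theta(r+s-1)$. We show in the Appendix that
$$e^{\sum_jy_j}\,{}_1F_1\big(a;c;\operatorname{diag}(x,-y)\big)=\sum_{\kappa,\mu}(a)_\kappa(b)_\mu\,w_{\kappa\mu}\,\frac{C_\kappa(x)}{|\kappa|!}\frac{C_\mu(y)}{|\mu|!}. \tag{9}$$
Here $\kappa$ and $\mu$ have at most $r$ and $s$ parts, and
$$w_{\kappa\mu}=\frac1{(c-s\theta)_\kappa(c-r\theta)_\mu}\prod_{i=1}^r\prod_{j=1}^s\frac{\big(c-\theta(i+j-1)\big)_{\kappa_i+\mu_j}}{\big(c-\theta(i+j-2)\big)_{\kappa_i+\mu_j}}>0. \tag{10}$$
Take for $x$ the $p$ positive eigenvalues of $DH$, and for $-y$ its $q$ negative ones. If $n_A\in G_p$ and $n_B\in G_q$, every term of Eq. (9) is then nonnegative.

The Appendix also derives the following limit from the case $r=1$. For $c>\theta s$ and $a\ne0,-1,-2,\dots$,
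$$\lim_{x\to+\infty}x^b\,e^{-x+\sum_jy_j}\,{}_1F_1\big(a;c;\operatorname{diag}(x,-y)\big)=\frac{\Gamma(c)}{\Gamma(a)}\,{}_1F_1(b;c-\theta;y), \tag{11}$$
locally uniformly in $y\in\mathbb R^s$.

## III. Positivity of the eigenvalue density

We continue to assume $N>n-1$. Integrating Eq. (8) over the eigenvectors gives, up to a positive constant,
$$\rho(\lambda_1,\dots,\lambda_n)=\prod_{i<j}|\lambda_i-\lambda_j|^{2\theta}\prod_j\lambda_j^{\,c-\theta(n-1)-1}\int_{\mathbb U_n}g_{a,b}(U\Lambda U^\dagger)\,dU, \tag{12}$$
where $\Lambda=\operatorname{diag}(\lambda_j)>0$. An average of a signed function can be positive, so $\rho$ might be nonnegative for pairs that are not admissible. The obstructions of Sec. II cannot exclude this, since congruence and tilting act on the eigenvectors too. We shall instead send the eigenvalues to infinity one at a time.

*Reducing a pair.* Let $(R_A,R_B)$ be any pair of Hermitian matrices of size $n$, and let $D=R_B-R_A$. Suppose that the smallest eigenvalue $\xi$ of $R_A$ is strictly below that of $R_B$. Choose an orthonormal basis whose first vector is an eigenvector of $R_A$ for $\xi$, so that $D_{11}>0$. Define a pair of size $n-1$ by
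$$R_A'=\big((R_A)_{ij}\big)_{i,j\ge2},\qquad D'=\Big(D_{ij}-\frac{D_{i1}D_{1j}}{D_{11}}\Big)_{i,j\ge2},\qquad R_B'=R_A'+D'. \tag{13}$$
We call this a step of type $(A,\xi)$. Since $D$ is congruent to $D_{11}\oplus D'$, it lowers $p$ by one and leaves $q$ unchanged. Exchanging the roles of $A$ and $B$ defines a step of type $(B,\xi)$, which lowers $q$. If the two smallest eigenvalues coincide, no step is defined.

We say that the pair has the *itinerary* $(\tau_1,\dots,\tau_n)$ if it has a step of type $\tau_1$ and, for every choice of the basis, the reduced pair has the itinerary $(\tau_2,\dots,\tau_n)$. The pair of size zero has the empty itinerary. An itinerary contains $p$ steps of type $A$ and $q=n-p$ steps of type $B$.

Almost every pair has an itinerary, by induction on $n$. For almost every pair the $2n$ eigenvalues are distinct, so the first step exists and is unique up to conjugation. Suppose it has type $A$. Write $R_A=V\operatorname{diag}(\xi_1,\dots,\xi_n)V^\dagger$ with $\xi_1<\dots<\xi_n$, and express $D$ in this basis. Lebesgue measure is then equivalent to the product measure in $V$, the $\xi_j$, the first column of $D$, and $D'$. The exceptional pairs of size $n-1$ form a null set invariant under conjugation, so they correspond to a null set of $(\xi_2,\dots,\xi_n,D')$. Fubini's theorem completes the induction.

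Every commuting pair without a common eigenvalue also has an itinerary. Diagonalize both matrices, and let $E_1,E_2,\dots$ be the eigenspaces of their entrywise minimum, with eigenvalues $\xi_1<\xi_2<\cdots$. On each $E_l$ one of the two matrices equals $\xi_l$ and the other is strictly larger. A step removes one dimension from $E_1$, keeps $D$ definite on the rest of $E_1$, and leaves the other blocks alone. The structure is therefore preserved, and the types of the steps do not depend on any choices.

*One large eigenvalue.* Let $\pi$ be a probability measure on pairs of size $n$ that is invariant under simultaneous conjugation. Assume that its support is compact and consists of pairs with one and the same itinerary. Put
$$\Phi(\Lambda)=\int g_{a,b}(\Lambda)\,d\pi(R_A,R_B).$$
The integral in Eq. (12) is the case in which $\pi$ is carried by a single orbit.

Suppose that the first step has type $(A,\xi)$ and that $a\neq0,-1,-2,\dots$. We claim that there are numbers $t_i\to\infty$ and $Z_i>0$, and a measure $\pi'$ of the same kind on pairs of size $n-1$ with the shortened itinerary, such that
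$$\frac{\Phi(t_i\oplus\Lambda')}{Z_i}\longrightarrow\frac{\Gamma(c)}{\Gamma(a)}\int g_{a-\theta,b}(\Lambda')\,d\pi' \tag{14}$$
for every diagonal $\Lambda'>0$. For $n=1$ the integral is read as $1$.

By compactness there is an $\varepsilon>0$ with $R_B\ge\xi+2\varepsilon$ on the support of $\pi$. By invariance, the minimum of $(R_A)_{11}$ on the support is $\xi$. Fix $\Lambda'$ and put $\Lambda=t\oplus\Lambda'$. Then $D\Lambda$ has the same eigenvalues as the Hermitian matrix
$$X=\Lambda^{1/2}D\Lambda^{1/2}=tD_{11}\,e_1e_1^\dagger+O(\sqrt t).$$
We divide the support into two parts. All estimates below are uniform on each part.

On the part where $(R_A)_{11}>\xi+\varepsilon$, apply Eq. (6) to the first form in Eq. (7) if $D_{11}\ge0$, and to the second form otherwise. This gives
$$|g_{a,b}(\Lambda)|\le e^{-t\min\{(R_A)_{11},(R_B)_{11}\}+O(\sqrt t)}\le e^{-t(\xi+\varepsilon)+O(\sqrt t)}. \tag{15}$$

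On the remaining compact part $\mathcal S$ we have $D_{11}\ge\varepsilon$, so the formulas (13) define a continuous map on $\mathcal S$. One eigenvalue of $X$ is $x=tD_{11}+O(\sqrt t)$. Since
$$t^{-1}\det(z-D\Lambda)\longrightarrow-D_{11}\det(z-D'\Lambda'),$$
the other eigenvalues converge to those of $D'\Lambda'$. Write $g_{a,b}(\Lambda)=e^{-\operatorname{tr}R_A\Lambda}e^{-\operatorname{tr}X}{}_1F_1(a;c;X)$. Equation (11) then gives
$$g_{a,b}(\Lambda)=(tD_{11})^{-b}e^{-t(R_A)_{11}}\Big[\frac{\Gamma(c)}{\Gamma(a)}\,e^{-\operatorname{tr}R_A'\Lambda'}{}_1F_1(b;c-\theta;-D'\Lambda')+o(1)\Big]. \tag{16}$$
The function multiplying $\Gamma(c)/\Gamma(a)$ is $g_{a-\theta,b}(\Lambda')$ for the pair (13).

Let $Z(t)=\int_{\mathcal S}(tD_{11})^{-b}e^{-t(R_A)_{11}}d\pi$. Then $Z(t)=e^{-t\xi+o(t)}$, so the contribution (15) is negligible against $Z(t)$. The probability measures $Z(t)^{-1}(tD_{11})^{-b}e^{-t(R_A)_{11}}d\pi$ on $\mathcal S$ do not depend on $\Lambda'$, and they converge weakly along some sequence $t_i\to\infty$. Their limit is invariant under $1\oplus\mathbb U_{n-1}$ and is carried by the set $(R_A)_{11}=\xi$. On that set $e_1$ is an eigenvector of $R_A$ for $\xi$, so the map (13) is a step of type $(A,\xi)$. Let $\pi'$ be the image of the limit under this map, and let $Z_i=Z(t_i)$. Integrating Eq. (16) proves Eq. (14).

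If the first step has type $B$, the same statement holds with $\Gamma(b)$ and $g_{a,b-\theta}$, by the symmetry of Eq. (7).

*The sign.* We now show by induction on $n$ that $\Phi$ takes a negative value whenever
$$N>n-1,\qquad -1<n_A<p-1,\qquad n_A\notin\mathbb Z. \tag{17}$$
These conditions imply $p\ge1$, $c>0$ and $n_B>q\ge0$. There are three cases.

- The first step has type $A$ and $n_A<0$. Then $-1<a<0$, so $\Gamma(a)<0$. The integral in Eq. (14) is close to $1$ for small $\Lambda'$, so the limit is negative. This is the only possible case when $n=1$.
- The first step has type $A$ and $n_A>0$. Then $\Gamma(a)>0$, and (17) holds again with $n$, $N$, $n_A$ and $p$ all lowered by one. By induction the integral in Eq. (14) is negative for some $\Lambda'$.
- The first step has type $B$. Then $\Gamma(b)>0$, and (17) holds again with $n$ and $N$ lowered by one. By induction the limit is negative for some $\Lambda'$.

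In each case $\Phi(t_i\oplus\Lambda')<0$ for large $i$.

If $n_A>-1$ and $n_A\notin G_p$, then (17) holds, and the same argument applies to $n_B$ and $G_q$. Conversely, $\rho\ge0$ whenever $\mathcal P\ge0$. This proves our second result.

**Theorem 2.** *Let $n_A,n_B>-1$ and $n_A+n_B>n-1$. Suppose that $(\Sigma_A^{-1},\Sigma_B^{-1})$ has an itinerary. This holds for Lebesgue-almost every pair of positive definite real or complex matrices, and for every commuting pair without a common eigenvalue. Then $\rho\ge0$ on $(0,\infty)^n$ if and only if $n_A\in G_p$ and $n_B\in G_q$.*

Consider in particular complex matrices with $\Sigma_A=\sigma_A1$, and let the eigenvalues $\sigma_{Bj}$ of $\Sigma_B$ all differ from $\sigma_A$. The group integral in Eq. (12) is then the one evaluated in [12], and
$$\rho\propto\prod_{i<j}(\lambda_j-\lambda_i)\prod_l\lambda_l^{N-n}e^{-\lambda_l/\sigma_A}\,\det\Big[{}_1F_1\big(n_B-n+1;\,N-n+1;\,(\sigma_A^{-1}-\sigma_{Bj}^{-1})\lambda_k\big)\Big]_{j,k=1}^n ,$$
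understood as a normalized limit when the determinant vanishes identically. Here $p$ counts the $\sigma_{Bj}$ below $\sigma_A$, and $q$ counts those above it. For $n_A,n_B>-1$ and $N>n-1$, this biorthogonal ensemble is a true point process exactly when $n_A\in G_p$ and $n_B\in G_q$. If $p=q=n/2$, for example, every real $n_A=n_B>(n-1)/2$ is allowed. This is half the threshold for the two summands separately.

## IV. Summary and Discussion

We have found all real degrees of freedom for which the sum of two real or complex Wishart matrices with positive definite covariance matrices exists. The answer depends on the covariance matrices only through the signs of the eigenvalues of their difference. Every admissible law is either an ordinary sum or a noncentral Wishart law whose noncentrality is drawn from two smaller Wishart laws. Under the hypotheses of Theorem 2, passing to the eigenvalues does not enlarge the parameter set.

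Theorem 2 leaves open the null set of pairs without an itinerary, as well as degrees of freedom at or below $-1$. We do not know whether a signed matrix density can have a nonnegative eigenvalue density in those cases.

With three summands and real degrees of freedom, signs no longer decide the question, even for $n=1$. Let $1<u<v$. The function $(1+K)^{-1}(1+K/u)^2(1+K/v)^{-1}$ is the Laplace transform of an atom at zero plus a positive multiple of
$$(u-1)^2e^{-h}-(v-u)^2e^{-vh},\qquad h>0.$$
This is nonnegative exactly when $2u\ge1+v$. A criterion for longer sums must therefore involve continuous invariants of the covariance matrices.

## Appendix

We prove Eqs. (9) and (11). A double product of the form (10) also occurs in the Selberg integral of Alba, Fateev, Litvinov and Tarnopolsky [18,19], and we expect that Eq. (9) can be extracted from that integral as well. The proof below is direct.

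Each factor of the double product in Eq. (10) lies in $(0,1]$, so the series (9) converges absolutely. On both sides of Eq. (9), the coefficient of $C_\kappa(x)C_\mu(y)$ is a rational function of $(a,b)$ that is regular for $c>\theta(r+s-1)$. It is therefore enough to treat integers $n_A,n_B\ge r+s$.

Let $d_j(M)$ be the upper left $j\times j$ minor of $M$. For matrices of size $m$ put $\phi_\nu(X)=C_\nu(X)/C_\nu(1_m)$. We use the standard formulas [5,17]
$$\int_{\mathbb U_m}C_\nu(XUYU^\dagger)\,dU=C_\nu(X)\phi_\nu(Y),\qquad \phi_\nu(X)=\int_{\mathbb U_m}\prod_jd_j(UXU^\dagger)^{\nu_j-\nu_{j+1}}dU. \tag{A1}$$

We also need, for integers $\nu_1\ge\dots\ge\nu_m$,
$$\gamma_m(\nu):=\int_{\mathbb U_m}\prod_{j<m}|d_j(U)|^{2(\nu_j-\nu_{j+1})}dU=\prod_{i<j}\frac{\big(\theta(j-i)\big)_{\nu_i-\nu_j}}{\big(\theta(j-i+1)\big)_{\nu_i-\nu_j}}. \tag{A2}$$
To see this, shift $\nu$ to a partition. By Eq. (A1) and the Cauchy–Binet formula, $\gamma_m(\nu)$ is the coefficient of the leading monomial of $\phi_\nu$. It is thus the reciprocal of the value of the monic Jack polynomial at $(1,\dots,1)$, and Eq. (A2) is the known evaluation of that value [20]. If a partition $\kappa$ with at most $r\le m$ parts is padded with zeros, the product telescopes to
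$$\gamma_m(\kappa)=\gamma_r(\kappa)\,\frac{(r\theta)_\kappa}{(m\theta)_\kappa}. \tag{A3}$$

Let $U$ be Haar distributed on $\mathbb U_N$, and let $\Pi=1_{n_A}\oplus0_{n_B}$. For $\nu$ with at most $r+s$ parts, Eq. (A3) gives $\phi_\nu(\Pi)=\gamma_N(\nu)/\gamma_{n_A}(\nu)=(a)_\nu/(c)_\nu$. Hence, by Eq. (A1),
$${}_1F_1\big(a;c;\operatorname{diag}(x,-y)\big)=\mathbb E\exp\operatorname{tr}\big(\operatorname{diag}(x,0,\dots,0,-y)\,U\Pi U^\dagger\big).$$
Let $U_+$ be the upper left $r\times n_A$ block of $U$, and $U_-$ the lower right $s\times n_B$ block. The rows of $U$ have unit length, so the left side of Eq. (9) equals
$$\mathbb E\exp\big(\operatorname{tr}\operatorname{diag}(x)U_+U_+^\dagger+\operatorname{tr}\operatorname{diag}(y)U_-U_-^\dagger\big).$$
Expand in zonal polynomials and average over left multiplication by $\mathbb U_r\times1\times\mathbb U_s$. By Eq. (A1), the coefficient of $C_\kappa(x)C_\mu(y)/(|\kappa|!\,|\mu|!)$ is
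$$e_{\kappa\mu}=\mathbb E\big[\phi_\kappa(U_+U_+^\dagger)\,\phi_\mu(U_-U_-^\dagger)\big].$$

Put $\psi_\kappa(M)=\prod_{j\le r}|d_j(M)|^{2(\kappa_j-\kappa_{j+1})}$, and define $\psi_\mu^*$ in the same way with lower right minors. For an $r\times m$ matrix $M$ with $m\ge r$,
$$\int_{\mathbb U_r}\int_{\mathbb U_m}\psi_\kappa(VMW)\,dW\,dV=\gamma_m(\kappa)\,\phi_\kappa(MM^\dagger). \tag{A4}$$
Indeed, write $VM=(T\;\;0)W_0$ with $T$ lower triangular and $W_0\in\mathbb U_m$. Then $|d_j(VMW)|^2=d_j(VMM^\dagger V^\dagger)\,|d_j(W_0W)|^2$, and Eqs. (A1) and (A2) apply. The same identity holds for $\psi_\mu^*$.

The law of $U$ is also invariant under right multiplication by $\mathbb U_{n_A}\times\mathbb U_{n_B}$. Applying Eq. (A4) to $U_+$ and $U_-$ therefore gives
$$\mathbb E\big[\psi_\kappa(U)\psi_\mu^*(U)\big]=\gamma_{n_A}(\kappa)\,\gamma_{n_B}(\mu)\,e_{\kappa\mu}.$$
By Jacobi's complementary minor identity, the lower right $j\times j$ minor of $U$ has the same modulus as $d_{N-j}(U)$. The left side is therefore $\gamma_N(\nu)$, where
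$$\nu=(\kappa_1,\dots,\kappa_r,0,\dots,0,-\mu_s,\dots,-\mu_1).$$
Sort the pairs $i<j$ in Eq. (A2) according to the three blocks of $\nu$. The pairs involving the zero block telescope, and we find
$$\gamma_N(\nu)=\gamma_r(\kappa)\,\gamma_s(\mu)\,(r\theta)_\kappa\,(s\theta)_\mu\,w_{\kappa\mu}.$$
With Eq. (A3) this gives $e_{\kappa\mu}=(a)_\kappa(b)_\mu w_{\kappa\mu}$, which proves Eq. (9).

For $r=1$ and $\kappa=(l)$, the product (10) telescopes once more, and the right side of Eq. (9) becomes
$$\sum_{l\ge0}\frac{(a)_l\,x^l}{(c)_l\,l!}\,f_l(y),\qquad f_l(y)=\sum_\mu\frac{(b)_\mu}{(c-\theta)_\mu}\,\frac{(c-\theta+l)_\mu}{(c+l)_\mu}\,\frac{C_\mu(y)}{|\mu|!}.$$
The middle ratio lies in $(0,1]$ and tends to $1$ as $l\to\infty$. By dominated convergence, $f_l(y)\to{}_1F_1(b;c-\theta;y)$ locally uniformly.

Now consider the weights $x^be^{-x}(a)_lx^l/((c)_l\,l!)$ as $x\to+\infty$. Each tends to $0$, and they all have the same sign for $l>|a|$. Their sum tends to $\Gamma(c)/\Gamma(a)$, by the classical asymptotics of the scalar function ${}_1F_1$. The weighted sum of the $f_l(y)$ therefore tends to $\Gamma(c)/\Gamma(a)$ times their limit, locally uniformly in $y$. This is Eq. (11).
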